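\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Balanced scheduling of marked graphs:\\
place sizes compared with all executions of maximal rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a polynomial-time algorithm that schedules any live and
connected Marked Graph (MG) with unit latencies at its maximal rate $k/p$
(in lowest terms), using balanced binary words. No execution of maximal rate,
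ASAP or not, can reduce one of the computed place sizes without increasing
another. The total size is at most $2p/(p+1)$ times the optimum. For every
fixed rate below one, obtaining a smaller ratio is NP-hard under the Unique
Games Conjecture, of which a proof appeared in a 2026 preprint. On equalized
MGs both statements hold with $p$ replaced in the ratio by $\max(1,2k-p-1)$.
After its initialization, the computed execution holds back a firable
transition only to prevent an overflow.
\end{abstract}

\tableofcontents

\section{Introduction}

A circuit whose components communicate over pipelined wires can be described
by a Marked Graph (MG) \cite{CHEP}. A static schedule of the MG replaces the
control protocol of the circuit. Two quantities measure such a schedule: the
rate at which the components work, and the storage that the wires need.

Millo and de Simone \cite{MdS} schedule live, strongly connected,
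$\N$-equalized MGs with balanced binary words. Their main result states that
the execution obtained has maximal rate and that, among the as soon as possible
(ASAP) executions, it minimizes the size of every place. Their algorithm
enumerates the cycles of the MG and solves an integer program. The result does
not cover executions that are not ASAP, although these can need about half the
storage (Example~\ref{ex:main}). Minimizing the sizes when the MG is not
strongly connected is left open.

This paper removes equalization and strong connectivity, and takes \emph{all}
executions of maximal rate as competitors. Let $k/p$ be the maximal rate of a
live connected MG, in lowest terms. Theorem~\ref{thm:main} computes in
polynomial time a balanced execution of that rate with two guarantees.
\begin{itemize}
\item Its vector of place sizes is undominated. In particular, it is minimal at
every place whenever some execution of maximal rate is.
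\item Its total size, for any given positive weights, is within a factor
$2h/(h+1)$ of the optimum. Here $h=p$ in general, and $h=\max(1,2k-p-1)$ if
the MG is equalized (Definition~\ref{def:eq}).
\end{itemize}
The sizes can be measured with or without the initialization.

The second contribution is that this factor is the exact limit of
polynomial-time scheduling, for each rate separately. Under the Unique Games
Conjecture, any smaller factor is NP-hard to obtain whenever $h\ge2$, even on
strongly connected MGs with unit weights (Theorem~\ref{thm:hard}). For instance,
the limit is $4/3$ at rate $1/2$. At rate $4/5$ it is $5/3$ in general and
$4/3$ on equalized MGs. The conjecture \cite{Khot} is proved in the preprint
\cite{UGT}; we keep it as an explicit hypothesis to show where it is used.

Lastly, the minimality statement of \cite{MdS} needs a correction. When the MG
has several critical components, there may be no ASAP execution that is minimal
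at every place (Example~\ref{ex:main}). Theorem~\ref{thm:asap} gives a valid
form of the statement, without equalization.

\paragraph{Related works}
Ning and Gao \cite{NG} size the buffers of rate-optimal schedules by linear
programming. Moreira, Basten, Geilen and Stuijk \cite{MBGS} show that this
method is not optimal and that the problem is NP-complete. Collins and Carloni
\cite{CC} prove NP-completeness of queue sizing in latency-insensitive systems.
The closest approximation result is due to Marchetti and Munier-Kordon
\cite{MM}, who give a $2$-approximation for the overall capacity at maximum
throughput. These works use their own timing conventions, and \cite{MM} allows
arc weights, which we do not treat. We know of no earlier ratio below $2$ for
general MGs of a given rate, and of no matching lower bound.

Several of our tools are classical: periodic schedules defined by potentials
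\cite{Reiter}, counters, capacities seen as reverse arcs and min-plus
eigenvectors \cite{BCOQ}, and balanced words obtained by rounding a line
\cite{Lothaire}. Rounding a linear program follows \cite{NG,MM}. The lower
bound rests on Svensson's theorem on DAG vertex deletion \cite{Svensson}, and
is inspired by his application of it to project scheduling.

\paragraph{Outline}
Section~\ref{sec:overview} shows the algorithm on an example.
Section~\ref{sec:mg} fixes the model. Section~\ref{sec:words} proves that
balanced executions achieve all achievable sizes. Section~\ref{sec:algo} gives
the algorithm, its correctness and the ASAP case. Section~\ref{sec:hard} proves
the lower bound, and Section~\ref{sec:end} discusses the results.

\section{Algorithm overview}
\label{sec:overview}

This section is informal. The definitions follow in Section~\ref{sec:mg}.

\paragraph{Algorithm inputs and outputs}
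The input is a live connected MG with a weight on each place, such as the width
of its data. The output is a size for each place and a schedule
$0^{d}\,v^\omega$ for each transition, where $v$ is a balanced word and the
letter $1$ denotes a firing.

\paragraph{Running the algorithm on an example}
Let $G_1$ consist of a triangle of places $q_1:t_1\to t_2$, $q_2:t_2\to t_3$,
$q_3:t_3\to t_1$, each with one token, and of a second cycle through $t_1$
made of five new places, the last four of which hold one token. The maximal
rate is $4/5$, so $t_1$ rests once every five steps.

Call \emph{load} of a place the sum of its markings over the five steps of a
period. The three loads of the triangle add up to $15$, and each is at least
$4$. In a balanced execution, a place of load $z$ has size $\lceil z/5\rceil$.
The ASAP rule gives the loads $(4,4,7)$: while $t_1$ rests, $t_3$ puts a second
token in $q_3$.

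The algorithm chooses the loads instead. It first minimizes the total amount by
which they exceed $5$, which gives $(5,5,5)$. It then lowers any size that can
still be lowered, and reads off the schedules. Here $t_1,t_2,t_3$ all follow
$(11110)^\omega$, and every place has size $1$.

\section{Marked graphs}
\label{sec:mg}

An MG $G$ has finite nonempty sets $T$ of transitions and $P$ of places, and an
initial marking $M_0:P\to\N$. Each place $q$ has one input transition $u$ and
one output transition $v$, and we write $q:u\to v$. Thus $G$ is a directed
multigraph on $T$. It is \emph{connected} if the underlying undirected graph
is. A cycle $c$ has $L(c)$ places and $M_0(c)$ tokens. The MG is \emph{live} if
every cycle has a token \cite{CHEP}. From now on $G$ is live and connected.
As in \cite{MdS}, latencies are assumed to have been expanded, so that every
place has latency one.

\subsection{Semantics of execution}

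A transition is \emph{firable} if all its input places are marked. A step fires
a set of firable transitions simultaneously. Each of them takes one token from
each of its input places and puts one in each of its output places. An
\emph{execution} is an infinite sequence of steps. It is \emph{ASAP} if each
step fires all firable transitions. The \emph{schedule} of a transition is the
binary word that records the steps at which it fires.

Let $n_t(i)$ count the firings of $t$ up to instant $i$. For an execution from
$M_0$ we have $n(0)=0$. For an execution from another reachable marking, $n(0)$
counts the firings that led there. In both cases $q:u\to v$ holds
$M_0(q)+n_u(i)-n_v(i)$ tokens at instant $i$, and the firing rule is equivalent
to
\begin{equation}\label{eq:rule}
n_t(i+1)-n_t(i)\in\{0,1\}\quad(t\in T),\qquad
n_v(i+1)\le M_0(q)+n_u(i)\quad(q:u\to v).
\end{equation}

\subsection{Execution rate}

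\begin{defn}[Maximal rate]
Let $k,p$ be the coprime positive integers such that
\[
k/p=\min\bigl(\{1\}\cup\{M_0(c)/L(c) : c\text{ a cycle}\}\bigr).
\]
A cycle is \emph{critical} if $M_0(c)/L(c)=k/p$. An execution has \emph{maximal
rate} if $\liminf_i n_t(i)/i\ge k/p$ for all $t$.
\end{defn}

By \eqref{eq:rule}, $n_t(i+L(c))\le n_t(i)+M_0(c)$ for $t$ on $c$. Hence no
larger rate can be sustained by all transitions. Note that $p\le|T|$.

\subsection{Size of places}

The \emph{size} $C_E(q)$ of a place $q$ in an execution $E$ is the supremum of
its markings. Vectors of sizes are compared place by place.

\begin{defn}[Steady and full modes]
In the \emph{steady mode}, $\E$ is the set of executions of maximal rate that
start from any reachable marking, and $\mu(q)=1$. In the \emph{full mode}, $\E$
is the set of those that start from $M_0$, and $\mu(q)=\max(1,M_0(q))$.
\end{defn}

The steady mode ignores the initialization, as does the definition of
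minimality in \cite{MdS}. The full mode charges for it. In both modes
$C_E\ge\mu$ for every $E\in\E$, since every transition fires.

\begin{defn}[Minimal sizes]
An execution $E$ is \emph{undominated} in a set of executions if
$C_{E'}\le C_E$ implies $C_{E'}=C_E$ for every $E'$ of the set. Given positive
rational weights $w(q)$, we put
\[
w\cdot C=\sum_q w(q)C(q),\qquad W=\sum_q w(q),\qquad
\OPT=\min_{E\in\E}w\cdot C_E .
\]
\end{defn}

Once the sizes are fixed, the ASAP rule has the following natural form.

\begin{defn}[$C$-ASAP execution]
A set of firable transitions is \emph{$C$-admissible} if firing it gives a
marking at most $C$. An execution with sizes at most $C$ is \emph{$C$-ASAP} if
the set fired at each step contains every $C$-admissible set.
\end{defn}

\subsection{Potentials and loads}

\begin{defn}[Potential]
For $X\in\Z^T$, the \emph{load} of $q:u\to v$ is
\[
z_X(q)=pM_0(q)+X_u-X_v .
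\]
The vector $X$ is a \emph{potential} if $z_X(q)\ge k$ for all $q$. A potential
is \emph{tight} if every transition has an input place of load exactly $k$.
\end{defn}

Adding a constant to $X$ does not change the loads. For every cycle $c$,
\begin{equation}\label{eq:slack}
\sum_{q\in c}\bigl(z_X(q)-k\bigr)=pM_0(c)-kL(c).
\end{equation}
We call this number the \emph{slack} of $c$. It is nonnegative, and it is zero
exactly when $c$ is critical. So under any potential, all places of a critical
cycle have load $k$.

We use the standard fact on difference constraints. In a digraph with integer
arc lengths, there is an integer vector $X$ with
$X_{\rm head}\le X_{\rm tail}+\text{length}$ on all arcs if and only if no
cycle has negative length. The Bellman--Ford algorithm decides this. If there
is no negative cycle and some vertex reaches all the others, the distances from
that vertex are a solution. With the lengths $pM_0(q)-k$, this fact shows that
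potentials exist.

\subsection{Equalization}

\begin{defn}[Equalized MG]\label{def:eq}
The MG is \emph{equalized} if every place lies on a cycle $c$ of slack less
than $k$, that is, with $M_0(c)/(L(c)+1)<k/p$.
\end{defn}

The $\N$-equalization of \cite{MdS} is defined by asking for such a cycle
through every transition. It is then used for every place, in order to bound
the delays, and we adopt that stronger form. By \eqref{eq:slack}, every
potential of an equalized MG satisfies
\begin{equation}\label{eq:eq}
z_X(q)\le 2k-1\qquad(q\in P).
\end{equation}

\section{Balanced binary words}
\label{sec:words}

A finite binary word $v$ is \emph{balanced} if the numbers of $1$s in two
factors of $v^\omega$ of the same length differ by at most one. A schedule
$u\,v^\omega$ is balanced if $v$ is, and an execution is balanced if all its
schedules are.

\subsection{From potential to schedule}

Let $X$ be a potential, shifted so that $\max_tX_t=p-1$. Define
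\begin{equation}\label{eq:beta}
\beta_t(i)=\Bigl\lfloor\frac{ki+X_t}{p}\Bigr\rfloor,\qquad
n_t(i)=\max\bigl(0,\beta_t(i)\bigr),\qquad
d_t=\max\bigl(0,\lceil -X_t/k\rceil\bigr).
\end{equation}

\begin{lem}[Execution of a potential]\label{lem:exec}
The counters $n$ define an execution of maximal rate from $M_0$. The schedule
of $t$ is $0^{d_t}v_t^\omega$, where $v_t$ is balanced, has length $p$ and
contains $k$ letters $1$. Call $Exec_{initial}$ the first $\max_t d_t$ steps
and $Exec_{periodic}$ the rest. The size of $q$ is $\lceil z_X(q)/p\rceil$ in
$Exec_{periodic}$, and $\max(M_0(q),\lceil z_X(q)/p\rceil)$ in the whole
execution.
\end{lem}

\begin{proof}
We have $n(0)=0$ because $X_t\le p-1$. The increments of $n_t$ are $0$ or $1$
because $k\le p$. Let $q:u\to v$. From $z_X(q)\ge k$ we get
$\beta_v(i+1)\le M_0(q)+\beta_u(i)\le M_0(q)+n_u(i)$. The last term is
nonnegative, so \eqref{eq:rule} holds.

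Since $0\le kd_t+X_t\le p-1$, we have $n_t(i)=0$ for $i\le d_t$ and
$n_t(i)=\beta_t(i)$ for $i\ge d_t$. The difference $\beta_t(i+l)-\beta_t(i)$ is
$\lfloor lk/p\rfloor$ or $\lceil lk/p\rceil$, and it equals $k$ for $l=p$. This
proves the claims on the schedules and on the rate.

With $y=ki+X_v$ we have
\begin{equation}\label{eq:mark}
M_0(q)+\beta_u(i)-\beta_v(i)
=\Bigl\lfloor\frac{y+z_X(q)}{p}\Bigr\rfloor-\Bigl\lfloor\frac yp\Bigr\rfloor
\le\Bigl\lceil\frac{z_X(q)}p\Bigr\rceil .
\end{equation}
Equality holds when $y\equiv-1\pmod p$, which happens in every period because
$\gcd(k,p)=1$. This gives the size in $Exec_{periodic}$. At any instant,
$n_u(i)-n_v(i)\le\max(0,\beta_u(i)-\beta_v(i))$. So the marking of $q$ never
exceeds $\max(M_0(q),\lceil z_X(q)/p\rceil)$, and both of these values occur.
\end{proof}

We write $E_X$ for $Exec_{periodic}$ in the steady mode, and for the whole
execution in the full mode. In both modes $E_X\in\E$, and its sizes are
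\begin{equation}\label{eq:CX}
C_X(q)=\max\bigl(\mu(q),\lceil z_X(q)/p\rceil\bigr).
\end{equation}

\begin{rem}[Loads and delays]\label{rem:delay}
Over one period, the markings in \eqref{eq:mark} add up to $z_X(q)$. Hence
$z_X(q)-k$ is the number $D(q)$ of delays of \cite{MdS}, and tight potentials
give what is called there a latest delays position.
\end{rem}

\subsection{From arbitrary executions to balanced ones}

For $C\in\Z^P$, let $\Gamma(C)$ be the digraph on $T$ with two arcs for each
place $q:u\to v$:
\begin{itemize}
\item a \emph{forward} arc from $u$ to $v$, of length $pM_0(q)-k$;
\item a \emph{backward} arc from $v$ to $u$, of length $p\,(C(q)-M_0(q))$.
\end{itemize}
It is strongly connected. Its difference constraints are exactly
$k\le z_X(q)\le pC(q)$.

\begin{lem}[Achievable sizes]\label{lem:sizes}
For an integer vector $C\ge\mu$, the following are equivalent.
\begin{enumerate}
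\item[(a)] Some $E\in\E$ has $C_E\le C$.
\item[(b)] $\Gamma(C)$ has no negative cycle.
\item[(c)] Some potential $X$ has $C_X\le C$.
\end{enumerate}
\end{lem}

\begin{proof}
The fact on difference constraints and \eqref{eq:CX} show that (b) implies (c).
Taking $E=E_X$ shows that (c) implies (a).

Assume (a), and let $n$ be the counters of $E$. For all $q:u\to v$ and all $i$,
\[
n_v(i+1)\le n_u(i)+M_0(q),\qquad n_u(i)\le n_v(i)+C(q)-M_0(q).
\]
Take a cycle of $\Gamma(C)$ through a transition $t$, with $f$ forward arcs.
Let $m$ be the sum of $M_0(q)$ over its forward arcs and of $C(q)-M_0(q)$ over
its backward arcs. Its length is $pm-kf$. Chaining the inequalities along the
cycle gives $n_t(i+f)\le n_t(i)+m$ for all $i$. If $f=0$, then $m\ge0$. If
$f>0$, then $k/p\le\liminf_i n_t(i)/i\le m/f$. In both cases $pm-kf\ge0$.
\end{proof}

In particular, $\OPT$ is the minimum of $w\cdot C_X$ over all potentials.

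\section{Balanced scheduling of MG}
\label{sec:algo}

\noindent\textbf{Input:} a live connected MG, positive rational weights $w$,
and a mode. Markings and weights are written in binary.

\noindent\textbf{Output:} the sizes $C$, and the pair $(d_t,v_t)$ for each
transition $t$.

\medskip
\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Compute $k$, $p$ and a root transition $t_0$.
\item Compute a potential $Y$ of least weighted overload, and set $C\gets C_Y$.
\item Lower the entries of $C$ one after the other.
\item Compute the distances $X$ from $t_0$ in $\Gamma(C)$. Return $E_X$ and $C$.
\end{enumerate}

\subsection{Algorithm details}

\subsubsection{Step 1: compute $k$, $p$ and $t_0$}

Karp's minimum cycle mean algorithm \cite{Karp} gives $k/p$ in $O(|T||P|)$
arithmetic operations. If $k<p$, we take $t_0$ on a critical cycle. Otherwise
$t_0$ is arbitrary.

\subsubsection{Step 2: minimize the overload}

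The \emph{overload} of $q$ is the integer
$e_X(q)=\max(0,z_X(q)-p\mu(q))$. By \eqref{eq:CX},
\begin{equation}\label{eq:over}
C_X(q)=\mu(q)+\lceil e_X(q)/p\rceil .
\end{equation}

\begin{lem}[Correctness of Step 2]\label{lem:lp}
A potential $Y$ minimizing $w\cdot e_Y$ can be found in polynomial time.
\end{lem}

\begin{proof}
Minimize $\sum_q w(q)y_q$ over real vectors $(X,y)$ subject to
\[
z_X(q)\ge k,\qquad y_q\ge z_X(q)-p\mu(q),\qquad y_q\ge0\qquad(q\in P).
\]
This program is feasible and bounded below. Up to signs, its matrix comes from
the transposed incidence matrix of a digraph by repeating rows, then adding
unit columns, then adding unit rows. It is therefore totally unimodular. The
right-hand sides are integers. Such a program has an integer optimal solution,
and one can be found in polynomial time \cite[Chapters 16 and 19]{Schrijver}.
At an optimum, $y=e_X$.
\end{proof}

\subsubsection{Step 3: lower the sizes}

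Each place $q$ is treated once. We replace $C(q)$ by the least integer in
$[\mu(q),C(q)]$ for which $\Gamma(C)$ has no negative cycle, the other entries
being fixed. This condition is monotone in $C$, so binary search and the
Bellman--Ford algorithm find that integer in polynomial time.

\begin{lem}[Correctness of Step 3]\label{lem:pareto}
After Step 3, every $E\in\E$ with $C_E\le C$ has $C_E=C$.
\end{lem}

\begin{proof}
Suppose that $C_E(q)<C(q)$. Take the vector that was current when $q$ was
treated, and set its entry at $q$ to $C_E(q)\ge\mu(q)$. Entries only decrease
during Step 3, so this vector is at least $C_E$. By Lemma~\ref{lem:sizes} its
graph has no negative cycle. This contradicts the choice of $C(q)$.
\end{proof}

\subsubsection{Step 4: compute the execution}

The distances $X$ from $t_0$ in $\Gamma(C)$ form a potential with $C_X\le C$.
By Lemma~\ref{lem:pareto}, $C_X=C$. After shifting $X$, formula
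\eqref{eq:beta} gives the schedules, initialization included.

\begin{lem}[Correctness of Step 4]\label{lem:casap}
The periodic part of the returned execution is $C$-ASAP.
\end{lem}

\begin{proof}
If $k=p$, it fires every transition at every step. Let $k<p$. Take an instant
$i$ of the periodic part and a $C$-admissible set $S$. Let $n'_t=\beta_t(i)+1$
for $t\in S$, and $n'_t=\beta_t(i)$ otherwise. We must show that
$n'_t\le\beta_t(i+1)$ for all $t$. For each $q:u\to v$, admissibility gives
\[
n'_v\le\beta_u(i)+M_0(q),\qquad n'_u\le n'_v+C(q)-M_0(q).
\]
Call an arc of $\Gamma(C)$ \emph{saturated} if $X$ meets its constraint with
equality. If the forward arc of $q$ is saturated, then
$\beta_v(i+1)=\beta_u(i)+M_0(q)$, so the claim holds at $v$. If the backward
arc is saturated, then $\beta_u(i+1)=\beta_v(i+1)+C(q)-M_0(q)$, so the claim at
$v$ implies the claim at $u$.

The forward arcs of a critical cycle are saturated, so the claim holds at
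$t_0$. It extends to all transitions along shortest paths from $t_0$, whose
arcs are saturated.
\end{proof}

\subsection{Quality of the computed sizes}

\begin{thm}[Main theorem]\label{thm:main}
Let $G$ be a live connected MG with maximal rate $k/p$. Put
$h=\max(1,2k-p-1)$ if $G$ is equalized, and $h=p$ otherwise. In either mode,
Algorithm~1 runs in polynomial time and returns a balanced execution of maximal
rate, with sizes $C$, such that:
\begin{enumerate}
\item[(i)] it is undominated in $\E$;
\item[(ii)] its periodic part is $C$-ASAP;
\item[(iii)] its total size satisfies
\[
w\cdot C\;\le\;
\min\Bigl\{W+h\,(\OPT-W),\ \OPT+\Bigl(1-\frac1h\Bigr)W\Bigr\}
\;\le\;\frac{2h}{h+1}\,\OPT .
\]
\end{enumerate}
Statement (iii) also holds with $h=p$ when $G$ is equalized.
\end{thm}

\begin{proof}
Only (iii) remains to be proved. We have $1\le h\le p$, and every potential $X$
satisfies
\begin{equation}\label{eq:key}
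e_X(q)\le h\,\lceil e_X(q)/p\rceil .
\end{equation}
This is clear for $h=p$. In the equalized case it follows from \eqref{eq:eq},
which gives $e_X(q)\le h$.

Let $X^*$ be a potential with $w\cdot C_{X^*}=\OPT$, and let
$B=w\cdot\mu\ge W$. The choice of $Y$, \eqref{eq:key} and \eqref{eq:over} give
\[
w\cdot e_Y\le w\cdot e_{X^*}\le h\,(\OPT-B).
\]
Step 3 only lowers sizes, so
$w\cdot C\le B+\sum_q w(q)\lceil e_Y(q)/p\rceil$. Every integer $e\ge0$
satisfies both $\lceil e/p\rceil\le e$ and
$\lceil e/p\rceil\le\lceil e/h\rceil\le(e+h-1)/h$. These two bounds give
\begin{align}
w\cdot C&\le B+h\,(\OPT-B)\le h\,\OPT-(h-1)W,\label{eq:one}\\
w\cdot C&\le \OPT+\frac{h-1}{h}\,W.\label{eq:two}
\end{align}
This is the first inequality of (iii). The average of the right-hand sides of
\eqref{eq:one} and \eqref{eq:two}, with coefficients $1/(h+1)$ and $h/(h+1)$,
is $\frac{2h}{h+1}\OPT$. This gives the second.
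\end{proof}

The algorithm is thus exact at rate $1$, on equalized MGs with $2k\le p+2$, and
whenever all places can have size $1$. By \eqref{eq:two}, it always exceeds the
optimum by less than one slot per place on weighted average.

\subsection{The ASAP case}

In this subsection $G$ is strongly connected, $k<p$, and the mode is steady.
ASAP executions may start from any reachable marking. (If $k=p$, the periodic
part returned by Algorithm~1 is already ASAP.)

\begin{lem}[ASAP executions and tight potentials]\label{lem:tight}
If $X$ is tight, then $E_X$ is ASAP. Conversely, every ASAP execution $E$ has
maximal rate, and $C_X\le C_E$ for some tight potential $X$.
\end{lem}

\begin{proof}
If $q:u\to v$ has load $k$, its marking in $E_X$ at instant $i$ is
$\beta_v(i+1)-\beta_v(i)$. So $v$ fires whenever $q$ is marked. This proves the
first claim.

Let $n$ be the counters of $E$, and put $y_t(i)=p\,n_t(i)-ki$. The ASAP rule
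reads
\begin{equation}\label{eq:asap}
y_v(i+1)+k=\min\Bigl(y_v(i)+p,\ \min_{q:u\to v}\bigl(pM_0(q)+y_u(i)\bigr)\Bigr).
\end{equation}
Shift a potential $Y$ so that $Y\le y(0)$. By induction, \eqref{eq:asap} gives
$Y\le y(i)$ for all $i$. So $E$ has maximal rate. Along a critical cycle $c$
through $t_0$ we get $y_{t_0}(i+L(c))\le y_{t_0}(i)$, so $y_{t_0}$ is bounded
above. By \eqref{eq:asap} and strong connectivity, so is every $y_t$.

Hence $X_t=\liminf_i y_t(i)$ is an integer. A lower limit commutes with a finite
minimum, so \eqref{eq:asap} holds with $X$ in place of $y(i)$ and $y(i+1)$. As
$k<p$, this means that $X_v+k=\min_{q:u\to v}(pM_0(q)+X_u)$. So $X$ is a tight
potential. Finally $y_u(i)\le y_v(i)+p\,(C_E(q)-M_0(q))$ for all $i$, and lower
limits give $z_X(q)\le pC_E(q)$.
\end{proof}

\begin{exmp}\label{ex:main}
The MG $G_1$ of Section~\ref{sec:overview} is equalized, since its triangle has
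slack $3<4$. A tight potential gives the triangle the loads $(4,4,7)$. Replace
$q_3$ by $R$ parallel copies. By Lemma~\ref{lem:tight}, every ASAP execution has
total size at least $7+2R$, while the loads $(5,5,5)$ give $7+R$.

Now let $G_2$ be $G_1$ with a further cycle through $t_2$, made of five new
places holding four tokens. It is strongly connected and equalized. Its tight
potentials give the triangle the loads $(4,4,7)$, $(5,4,6)$, $(6,4,5)$ and
$(7,4,4)$, hence the sizes $(1,1,2)$ and $(2,1,1)$. By Lemma~\ref{lem:tight},
each of $q_1,q_3$ has size $1$ in some ASAP execution, but no ASAP execution
gives size $1$ to both. So no ASAP execution of $G_2$ is minimal at every
place. The step of \cite{MdS} that fails here is the uniqueness of the latest
delays position.
\end{exmp}

\begin{thm}[Minimal ASAP executions]\label{thm:asap}
Let $G$ be live and strongly connected, with $k<p$ and with $N$ tokens in
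$M_0$.
\begin{enumerate}
\item[(i)] If the union of the critical cycles is connected, a balanced ASAP
execution that minimizes the size of every place among ASAP executions can be
computed in $O(|T||P|)$ arithmetic operations. Its sizes are
$\lceil(k+D(q))/p\rceil$, with $D$ as in Remark~\ref{rem:delay}.
\item[(ii)] In all cases, a balanced ASAP execution that is undominated among
ASAP executions can be computed in time polynomial in $|P|$ and $N$. It is
minimal at every place whenever some ASAP execution is.
\end{enumerate}
\end{thm}

\begin{proof}
The distances from $t_0$ for the lengths $pM_0(q)-k$ form a tight potential.
Indeed, $t_0$ has an input place of load $k$ on its critical cycle, and every
other transition has one at the end of a shortest path.

(i) By Lemma~\ref{lem:tight}, it suffices to show that two tight potentials
$X,X'$ differ by a constant. They have the same loads on the critical cycles,
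whose union is connected. After a shift, they therefore agree on that union.
From any transition $t$, walk backwards along places with $z_X=k$ until a
transition repeats. The cycle found is critical by \eqref{eq:slack}. So some
path from a critical cycle to $t$ has $z_X=k\le z_{X'}$ on all its places.
Summing along it gives $X'_t\le X_t$. By symmetry $X'_t=X_t$.

(ii) Given $C\ge1$, the tight potentials with $C_X\le C$ are the integer
solutions of
\begin{gather*}
X_u\ge X_v+k-pM_0(q),\qquad X_v\ge X_u+p\,(M_0(q)-C(q))\qquad(q:u\to v),\\
X_v\ge\min_{q:u\to v}\bigl(X_u+pM_0(q)\bigr)-k\qquad(v\in T).
\end{gather*}
Each inequality has the form $X_t\ge f(X)$ with $f$ nondecreasing. We use the
usual lifting procedure for such systems (see \cite{MSS}): start from $X=0$
and, while an inequality is violated, increase its left-hand variable by one.
If $X^*\ge0$ is a solution, the relation $X\le X^*$ is preserved, because
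$X_t<f(X)\le f(X^*)\le X^*_t$. By strong connectivity, a solution shifted to
have minimum $0$ has all its entries at most $pN$. So we may report failure as
soon as an entry exceeds $pN$. The test takes at most $|T|(pN+1)$ increments.

Start from the sizes of any tight potential, and run Step 3 with this test in
place of the test for negative cycles. The proof of Lemma~\ref{lem:pareto}
applies, with Lemma~\ref{lem:tight} in place of Lemma~\ref{lem:sizes}. Any
tight potential $X$ that passes the test for the final vector gives an
undominated $E_X$.
\end{proof}

On an equalized MG, the formula in (i) gives the criterion of \cite{MdS}: the
size is $1$ if $D(q)\le p-k$, and $2$ otherwise.

\subsection{Feedback paths and the simply connected case}

An MG that is not strongly connected is handled in \cite{MdS} by adding paths
to it, and the best choice of these paths is left open. Algorithm~1 needs no
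such paths. We now show that they give exactly the same possibilities, if
arbitrary paths may be added and only the original places are charged. The
construction is used again in Section~\ref{sec:hard}. Assume $k<p$.

\begin{defn}[Link]
For $\gamma\in\Z$, let $L$ be the least integer with $L\ge\max(1,|\gamma|)$
such that $p$ divides $\gamma+kL$. Put $m=(\gamma+kL)/p$. The \emph{link}
$[u,v,\gamma]$ is a path from $u$ to $v$ with $L$ new places and $L-1$ new
transitions, in which $m$ places hold one token and the others are empty.
\end{defn}

The integer $L$ exists and $L<\max(1,|\gamma|)+p$, because $\gcd(k,p)=1$. We
have $0\le m\le L$, because $1\le k\le p-1$.

\begin{lem}[Effect of a link]\label{lem:link}
If all places of $[u,v,\gamma]$ have load at least $k$, then
$X_v-X_u\le\gamma$. Conversely, integers $X_u,X_v$ with $X_v-X_u\le\gamma$
extend to the new transitions so that the last place has load
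$k+\gamma+X_u-X_v$ and the others have load $k$.
\end{lem}

\begin{proof}
The sum of $z_X(q)-k$ over the link is $pm-kL+X_u-X_v=\gamma+X_u-X_v$. This
proves the first claim. For the second, choose the values of the new
transitions in order, so that each has an input place of load $k$.
\end{proof}

\begin{proposition}[Choice of the added paths]
Let $k<p$ and use the steady mode. A vector $C$ bounds the sizes of some
$E\in\E$ if and only if paths can be added to $G$ so that the new MG is
strongly connected, has maximal rate $k/p$, and has a balanced ASAP execution
with sizes at most $C$ on $P$.
\end{proposition}

\begin{proof}
Such an execution restricts to a member of $\E$. Conversely,
Lemma~\ref{lem:sizes} gives a potential $X$ with $C_X\le C$. Order $T$
cyclically, and add the link $[u,v,X_v-X_u]$ from each transition $u$ to the
next one $v$. By Lemma~\ref{lem:link}, $X$ extends so that all new places have
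load $k$. By \eqref{eq:slack} the new MG is live and has maximal rate $k/p$. It
is strongly connected, and the extended potential is tight.
Lemma~\ref{lem:tight} concludes.
\end{proof}

\section{Optimality of the ratio}
\label{sec:hard}

\subsection{DAG vertex deletion}

For a directed acyclic graph $H=(V,A)$ and an integer $g\ge2$, let
$\delta_g(H)$ be the least number of vertices whose deletion leaves no directed
path on $g$ vertices. We use the following consequence of
\cite[Theorem 1.1]{Svensson}.

\begin{thm}[Svensson]\label{thm:sv}
Assume the Unique Games Conjecture. For every integer $g\ge2$ and every
sufficiently small $\varepsilon>0$, it is NP-hard to distinguish
$\delta_g(H)\le(1/g+\varepsilon)|V|$ from
$\delta_g(H)\ge(1-\varepsilon)|V|$.
\end{thm}

\subsection{From a DAG to an MG}

Fix coprime integers $1\le k<p$, an integer $g$ with $2\le g\le p$, and an
integer $R\ge1$. The MG $G(H,g,R)$ has \emph{principal} transitions $r$ and
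$a_j,b_j$ for $j\in V$. They are joined by the following links. The last column
is the constraint of Lemma~\ref{lem:link} when $X_r=0$.
\[
\begin{array}{lll}
{[r,a_j,g]}\ \text{and}\ [a_j,r,-1] & \text{for } j\in V
  & 1\le X_{a_j}\le g\\[2pt]
{[r,b_j,g-1]}\ \text{and}\ [b_j,r,0] & \text{for } j\in V
  & 0\le X_{b_j}\le g-1\\[2pt]
{[a_j,b_i,-1]} & \text{for } (i,j)\in A
  & X_{a_j}\ge X_{b_i}+1\\[2pt]
{[u,u,0]} & \text{for } u\text{ principal} & \text{none}
\end{array}
\]
For each $j\in V$ there are also $R$ \emph{test places} from $a_j$ to $b_j$,
each with one token. Their load is $p+X_{a_j}-X_{b_j}$.

Let $\Lambda$ be the number of places in the links. It is $O(p(|V|+|A|))$ and
does not depend on $R$. No place starts with more than one token, so $\mu=1$ in
both modes.

\begin{lem}[Properties of the construction]\label{lem:red}
The MG $G(H,g,R)$ is live and strongly connected, and its maximal rate is
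$k/p$. It is equalized if $g\le2k-p-1$. With unit weights,
\[
R\bigl(|V|+\delta_g(H)\bigr)\le\OPT\le R\bigl(|V|+\delta_g(H)\bigr)+2\Lambda ,
\]
and some tight potential satisfies the upper bound.
\end{lem}

\begin{proof}
Strong connectivity follows from the links to and from $r$.

\emph{Rate and upper bound.} Let $S$ be an optimal deletion set, and put
$X_r=0$. For $j\in S$, put $X_{a_j}=g$ and $X_{b_j}=0$. For $j\notin S$, let
$X_{a_j}=X_{b_j}$ be the number of vertices of a longest path of $H-S$ ending
at $j$. This number lies in $[1,g-1]$. The first two rows of constraints hold.
Consider an arc $(i,j)$. If $j\in S$, then $X_{a_j}=g\ge X_{b_i}+1$. If
$i\in S$, then $X_{a_j}\ge1=X_{b_i}+1$. Otherwise a longest path ending at $i$
extends to $j$. So the third row holds too.

Extend $X$ by Lemma~\ref{lem:link}. In every link $[u,v,\gamma]$ we have
$0\le\gamma+X_u-X_v\le g-1$, so the loads of its places lie between $k$ and
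$k+g-1\le2p$. The test places of $j$ have load $p$ if $j\notin S$, and load
$p+g\le2p$ if $j\in S$.

All loads are at least $k$. By \eqref{eq:slack}, every cycle therefore has
$M_0(c)/L(c)\ge k/p$, and the links $[u,u,0]$ give equality. Hence the MG is
live with maximal rate $k/p$, and $X$ is a potential. It is tight: the inner
transitions of the links have an input place of load $k$ by construction, and a
principal transition $u$ has one in $[u,u,0]$. By \eqref{eq:CX}, its total size
is at most $R(|V|+|S|)+2\Lambda$.

\emph{Lower bound.} By Lemma~\ref{lem:sizes}, some potential $X$ attains
$\OPT$. Shift it so that $X_r=0$, and let $S=\{j:X_{a_j}>X_{b_j}\}$. The test
places of $j\in S$ have load at least $p+1$, hence size at least $2$. So
$\OPT\ge R(|V|+|S|)$. For $j\notin S$ we have
$1\le X_{a_j}\le X_{b_j}\le g-1$. For an arc $(i,j)$ of $H-S$ we have
$X_{a_j}\ge X_{b_i}+1\ge X_{a_i}+1$. A path of $H-S$ thus has at most $g-1$
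vertices, and $|S|\ge\delta_g(H)$.

\emph{Equalization.} A link contributes $\gamma$ to the slack of a cycle, and a
test place contributes $p-k$. The links $[u,u,0]$ are cycles of slack $0$.
Every other link lies on a cycle of links $r\,a_j\,r$, $r\,b_j\,r$ or
$r\,a_j\,b_i\,r$, of slack $g-1$. A test place lies on a cycle
$r\,a_j\,b_j\,r$ of slack $g+p-k$. If $g\le2k-p-1$, all these slacks are less
than $k$.
\end{proof}

\subsection{The lower bound}

\begin{thm}[Optimality of Algorithm 1]\label{thm:hard}
Fix coprime integers $1\le k<p$ and either mode. Consider live, strongly
connected MGs of maximal rate $k/p$, with unit weights. Either allow all of
them and put $h=p$, or allow only the equalized ones and put
$h=\max(1,2k-p-1)$. Suppose that $h\ge2$.
\begin{enumerate}
\item[(i)] Computing $\OPT$ is NP-hard.
\item[(ii)] Under the Unique Games Conjecture, it is NP-hard to approximate
$\OPT$ within any constant factor smaller than $2h/(h+1)$.
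\item[(iii)] Allow all the MGs above, and let
$\Phi(s)=\min\{1+p(s-1),\ s+1-1/p\}$. Under the same conjecture, for every
rational $s>1$ and every sufficiently small $\eta>0$, it is NP-hard to
distinguish $\OPT\le(s+\eta)|P|$ from $\OPT\ge(\Phi(s)-\eta)|P|$.
\end{enumerate}
Statements (i) and (ii) hold even if $M_0\le1$. They also hold for the least
total size of an ASAP execution from a reachable marking.
\end{thm}

\begin{proof}
(i) Orient a given graph acyclically to obtain $H$. Then $\delta_2(H)$ is its
vertex cover number. Take $g=2$ and $R=2\Lambda+1$. By Lemma~\ref{lem:red}, the
MG belongs to the class considered, and
$\lfloor\OPT/R\rfloor=|V|+\delta_2(H)$.

(ii) Take $g=h$, an instance $H$ of Theorem~\ref{thm:sv}, and
$R=\lceil2\Lambda/\varepsilon\rceil$. The MG has polynomial size and belongs to
the class considered. By Lemma~\ref{lem:red}, the two cases of
Theorem~\ref{thm:sv} give respectively
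\begin{equation}\label{eq:gap}
\OPT\le(1+1/h+2\varepsilon)\,R|V|
\qquad\text{and}\qquad
\OPT\ge(2-\varepsilon)\,R|V| .
\end{equation}
The quotient of these bounds tends to $2h/(h+1)$ as $\varepsilon\to0$.

By Lemma~\ref{lem:tight}, both bounds of Lemma~\ref{lem:red} also hold for the
least total size of an ASAP execution. So the proofs of (i) and (ii) apply to
that quantity.

(iii) Start from the MG of (ii) with $h=p$. It has $(1+o(1))R|V|$ places, where
$o(1)$ tends to $0$ with $\varepsilon$, uniformly in $H$. A place from $r$ to
$r$ with $m\ge1$ tokens has size $m$ in every execution and never prevents a
firing. We pad the MG with such places.

If $s\le1+1/p$, let $\theta=p(s-1)\in(0,1]$ and add
$\lceil(1/\theta-1)R|V|\rceil$ of them, with one token each. By \eqref{eq:gap},
$\OPT/|P|$ is at most $1+\theta/p+o(1)=s+o(1)$ in the first case, and at least
$1+\theta-o(1)=\Phi(s)-o(1)$ in the second.

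If $s>1+1/p$, add a single one, with $\lceil(s-1-1/p)R|V|\rceil$ tokens. The
two bounds become $s+o(1)$ and $s+1-1/p-o(1)=\Phi(s)-o(1)$.
\end{proof}

With unit weights and $\OPT=s|P|$, Theorem~\ref{thm:main} guarantees a total
size of at most $\Phi(s)|P|$. Statement (iii) thus matches the guarantee at
every value of the optimum, and not only at the worst one, $s=1+1/p$.

\section{Results and discussion}
\label{sec:end}

On every live connected MG, balanced binary words achieve all the place sizes
that an execution of maximal rate can achieve. Algorithm~1 finds in polynomial
time a balanced execution whose sizes are undominated and whose total size is
within $2p/(p+1)$ of the optimum. Given the Unique Games theorem of \cite{UGT},
and unless $\mathrm{P}=\mathrm{NP}$, this ratio cannot be lowered at any rate,
and no constant below $2$ is valid for all rates.

Equalization improves the ratio but does not always make the problem easy. For
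a fixed rate $k/p<1$, the least total size of an equalized MG can be computed
in polynomial time if $2k\le p+2$, and is NP-hard to compute otherwise. This
dichotomy does not depend on the Unique Games Conjecture.

The execution of Algorithm~1 is ASAP only relative to the computed sizes. If
the plain ASAP rule is required on a strongly connected MG,
Theorem~\ref{thm:asap} gives an undominated execution, and the lower bound of
Theorem~\ref{thm:hard} still applies. We have not determined the best ratio for
that variant when there are several critical components.

\end{document}
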